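\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\PI}{\mathrm{PI}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rem}{\medskip\noindent\textbf{Remark}\quad}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Wasserstein Statistics in High Dimensions:\\
Sample Size as an Information Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $W$-estimator minimizes the quadratic transportation cost from the empirical distribution to a statistical model. We study what it estimates when the dimension $d$ is large. Suppose that two distributions satisfy Poincar\'e inequalities and that one of them is strongly log-concave, with bounded constants. We prove that, for every sample size $n$, the expected empirical cost equals, up to $O(\sqrt d)$, the population cost restricted to plans of mutual information at most $\log n$. The coordinates need not be independent, and $\sqrt d$ is the best order valid for all $n$. Under ordinary log-concavity the error is $O(d^{3/4})$. This determines the high-dimensional behavior of the $W$-estimator in every isotropic log-concave location-scale model. For Gaussian data and the full Gaussian model, we show that the $W$-estimator approximately soft-thresholds the covariance spectrum at the reverse water-filling level of rate $\log n$, provided that sufficiently many eigenvalues exceed this level and the effective dimension is $o(\sqrt n)$. For a power-law spectrum we obtain the limiting shrinkage factor of each of the first $O(\log n)$ eigenvalues.
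\end{abstract}

\section{Introduction}

A statistical model can be fitted to data by projecting the empirical distribution onto it. Projection by the Kullback--Leibler divergence gives the maximum likelihood estimator (MLE) and belongs to information geometry. Projection by the quadratic transportation cost $C$ gives the $W$-estimator and belongs to Wasserstein geometry. \citet{AM22} compared the two in the one-dimensional location-scale model. They solved for the $W$-estimator by cutting the line into $n$ cells of equal probability, and found that it is consistent, and Fisher efficient for the Gaussian shape. They also asked about its transportation cost in general models and about its merits relative to the MLE.

For a fixed base space, consistency of the $W$-estimator is known \citep{BBR06,BJGR19}, and its sensitivity to perturbations of the data has been studied by \citet{GJS25}. Much is also known about the empirical cost when $n\to\infty$ with the dimension $d$ fixed: rates \citep{FG15,MNW24}, limiting constants \citep{HW26}, and the growth of such constants with $d$ \citep{Tal92}. These results concern the regime in which $n^{-1/d}$ is small. The applications to images and generative models lie outside it. There the cost is known to be biased \citep{Bel17}, and fitting a Gaussian distribution can require exponentially many observations \citep{FFGT20}. This leaves the question of what the $W$-estimator does estimate.

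The answer involves both geometries. Let $C_R(P,Q)$ be the least cost of a plan between $P$ and $Q$ whose mutual information is at most $R$. This is the entropy-constrained cost of \citet{Cut13}, whose penalized form was used by \citet{AKO18} to connect the two geometries. Let $P_n$ be the empirical distribution of $n$ observations from $P$. We prove that
\begin{align}\label{eq:intro}
C_{\log n}(P,Q)\le \E\, C(P_n,Q)\le C_{\log n}(P,Q)+O(\sqrt d)
\qquad\text{for all } n,
\end{align}
when $P$ and $Q$ satisfy Poincar\'e inequalities and one of them is strongly log-concave, with bounded constants. The same holds when $Q$ is replaced by an independent sample of size at least $n$, as in minibatch training. The sample size therefore regularizes the cost by entropy, although no regularization has been put in.

We draw three consequences. First, the $W$-estimator of scale in a log-concave location-scale model is shrunk by a deterministic factor as $d\to\infty$. For the Gaussian shape this factor is $\sqrt{1-n^{-2/d}}$. Second, under the assumptions of \eqref{eq:intro}, and in a model that is not too large, the $W$-estimator nearly minimizes $C_{\log n}(P,\cdot)$. If the model contains the deconvolution of $P$ by a Gaussian noise of a specific variance, then that deconvolution is what it estimates. Third, for Gaussian data it soft-thresholds the eigenvalues of the covariance. We prove this by a separate argument, which needs sufficiently many eigenvalues above the threshold and an effective dimension $o(\sqrt n)$, but no bound on $d$. For the eigenvalues $j^{-\alpha}$ with $\alpha>1$ and $d/\log n\to\infty$, the $j$th eigenvalue is asymptotically multiplied by $\{1-(\alpha j/(2\log n))^\alpha\}_+$, uniformly for $j=O(\log n)$.

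The closest earlier results come from information theory. For product distributions, with $\log n$ proportional to $d$, a version of \eqref{eq:intro} with error $o(d)$ is implicit in the random coding proofs for source coding with a prescribed output distribution \citep{SLY15}; see also \citet{BWO23} for $C_R$. Those proofs rest on the law of large numbers over the coordinates. We replace it by a variance bound for entropic plans and a concentration bound for the dual variables of a random assignment problem. When the entropy penalty is imposed by hand, \citet{RW18} related the projection to maximum likelihood deconvolution, and \citet{RBWO24} found soft thresholding in the Gaussian case. To our knowledge, the bound \eqref{eq:intro}, and the fact that the unregularized estimator obeys these laws at a level fixed by $n$, are new.

Section 2 gives the definitions and two elementary lower bounds. Section 3 proves the main theorem. Section 4 treats the location-scale model, section 5 general models, and section 6 the Gaussian model. Section 7 discusses the limits of the results.

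\section{$W$-estimator and information constraint}

All distributions are on $\R^d$ and have finite second moments. The letter $K$ denotes universal constants, and $\varphi_\tau$ is the density of $N(0,\tau I)$. A plan $\pi$ between $P$ and $Q$ is a joint law of $X\sim P$ and $Y\sim Q$. Its mutual information is $I(\pi)=\KL(\pi\,\|\,P\otimes Q)$. For $0\le R\le\infty$, put
\begin{align*}
C_R(P,Q)=\inf_{I(\pi)\le R}\E_\pi|X-Y|^2,\qquad
M_R(P,Q)=\sup_{I(\pi)\le R}\E_\pi\ip XY ,
\end{align*}
and write $C=C_\infty$, $M=M_\infty$. The Wasserstein distance is $C^{1/2}$. We have
\begin{align}
C_R(P,Q)&=\E_P|X|^2+\E_Q|Y|^2-2M_R(P,Q),\label{eq:CM}\\
|M_R(P,Q)-M_R(P',Q)|&\le C(P,P')^{1/2}\,(\E_Q|Y|^2)^{1/2}.\label{eq:lip}
\end{align}
To see \eqref{eq:lip}, draw $X'$ from $X$ by an optimal plan between $P$ and $P'$, independently of $Y$ given $X$. This does not increase the mutual information with $Y$.

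Let $x_1,\dots,x_n$ be independent observations from $P$, with empirical distribution $P_n$ and mean $\bar x$. A $W$-estimator in a model $\mathcal S$ is a measurable minimizer of $C(P_n,Q)$ over $Q\in\mathcal S$. Our models are closed under translations, and $\mathcal S_0$ denotes the set of their members of mean zero. The cost of the translate of $Q\in\mathcal S_0$ by $\mu$ is
\begin{align}\label{eq:split}
\frac1n\sum_i|x_i-\bar x|^2+|\mu-\bar x|^2+\E_Q|Y|^2-2M(P_n,Q).
\end{align}
Hence the $W$-estimator has mean $\bar x$, and its centered version $\hat Q$ minimizes $\E_Q|Y|^2-2M(P_n,Q)$ over $\mathcal S_0$.

When $P$ has finite differential entropy $h(P)$, its entropy power is $\nu(P)=e^{2h(P)/d}/(2\pi e)$. The next lemma collects the usual converse arguments of rate-distortion theory in the form we need.

\begin{lemma}\label{lem:lower}
For all $P$, $Q$ and $n$,
\begin{align}\label{eq:lower}
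C(P_n,Q)=C_{\log n}(P_n,Q),\qquad \E\, C(P_n,Q)\ge C_{\log n}(P,Q).
\end{align}
For all $\tau>0$ and $R<\infty$,
\begin{align}\label{eq:lik}
C_R(P,Q)\ge-2\tau\,\E_P\log (Q*\varphi_\tau)(X)-d\tau\log(2\pi\tau)-2\tau R .
\end{align}
In particular, if $h(P)$ is finite and $\tau=\nu(P)e^{-2R/d}$, then
\begin{align}\label{eq:shannon}
C_R(P,Q)\ge d\tau+2\tau\,\KL(P\,\|\,Q*\varphi_\tau).
\end{align}
\end{lemma}

\begin{proof}
Every atom of $P_n$ has mass at least $1/n$, so every plan between $P_n$ and $Q$ is dominated by $n\,P_n\otimes Q$. This gives the identity. The expectation of a measurably chosen optimal plan is a plan between $P$ and $Q$ dominated by $n\,P\otimes Q$. This gives the inequality in \eqref{eq:lower}.

Let $\pi_x$ be the law of $Y$ given $X=x$ under a plan $\pi$. The Gibbs variational inequality gives
\[
\frac1{2\tau}\int|x-y|^2\pi_x(dy)+\KL(\pi_x\|Q)\ge-\log\int e^{-|x-y|^2/(2\tau)}Q(dy).
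\]
Integration against $P$ gives \eqref{eq:lik}. Finally, $-\E_P\log (Q*\varphi_\tau)=h(P)+\KL(P\|Q*\varphi_\tau)$, and $h(P)-\frac d2\log(2\pi\tau)=R+\frac d2$ for the stated $\tau$.
\end{proof}

\section{Transportation cost in high dimensions}

We say that $P$ satisfies the Poincar\'e inequality $\PI(a)$ if $\Var_Pf\le a^2\E_P|\nabla f|^2$ for all smooth bounded Lipschitz $f$. When $P$ has a smooth positive density, the inequality extends to locally Lipschitz $f$. We say that $P$ is $a$-strongly log-concave if $e^{|x|^2/(2a^2)}P(dx)$ has a log-concave density on an affine subspace. For example, $N(\mu,\Sigma)$ is $a$-strongly log-concave when $\Sigma\preceq a^2I$. The image of a standard Gaussian vector under an $a$-Lipschitz map satisfies $\PI(a)$, although it may be singular and far from log-concave.

We use the following known facts.
\begin{itemize}
\item[(F1)] For a density $e^{-U}$ with $U$ smooth and $\nabla^2U\succ0$, we have $\Var f\le\E[\nabla f^\top(\nabla^2U)^{-1}\nabla f]$ \citep{BL76}. Consequently $a$-strong log-concavity implies $\PI(a)$.
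\item[(F2)] $\PI(a)$ passes to product measures. It implies that the covariance is at most $a^2I$, and that $\E\exp\{(f-\E f)/a\}\le3$ for every $1$-Lipschitz $f$ \citep{BoL97}.
\item[(F3)] If $P$ has a smooth positive density and satisfies $\PI(a)$, then $C(P',P)\le2a^2\Var_P(dP'/dP)$ for $P'\ll P$ \citep{Liu20}.
\item[(F4)] Convolution with $\varphi_\varepsilon$ preserves log-concavity. It preserves $\PI(a)$ and $a$-strong log-concavity with $a^2$ replaced by $a^2+\varepsilon$; see \citet{SW14} for the latter.
\item[(F5)] For $\beta>0$, a unique plan $\pi_\beta$ maximizes $\beta\E_\pi\ip XY-I(\pi)$. Its density with respect to $P\otimes Q$ is $e^{\iota}$, where
\[
\iota(x,y)=\beta\{\ip xy-\phi(x)-\psi(y)\}
\]
and $\phi$, $\psi$ are integrable \citep{Nutz22,NW22}.
\end{itemize}

We first show that the information density $\iota$ is concentrated. The Brascamp--Lieb inequality (F1) was applied to the conditional laws of $\pi_\beta$ by \citet{CP23}, in order to bound the Hessians of the potentials. Here we apply it to $\iota$ itself.

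\begin{lemma}\label{lem:var}
Let $P$ and $Q$ have mean zero and smooth positive densities. Suppose that $P$ is $1$-strongly log-concave and $Q$ satisfies $\PI(1)$. Then, under $\pi_\beta$,
\[
\Var\iota(X,Y)\le2\beta^2d,\qquad \Var\ip XY\le12d .
\]
\end{lemma}

\begin{proof}
By (F2), $\E|X|^2\le d$ and $\E|Y|^2\le d$. The marginal constraint gives
\[
\beta\phi(x)=\log\int e^{\beta\ip xy-\beta\psi(y)}Q(dy)
\]
for almost every $x$. The right side is convex and finite almost everywhere. It is therefore finite everywhere, and smooth because it is a log-Laplace transform. We use this version of $\phi$, and the corresponding version of $\psi$. Then
\[
\nabla\phi(x)=\E[Y\mid x],\qquad\nabla^2\phi(x)=\beta\Cov(Y\mid x),\qquad\nabla\psi(y)=\E[X\mid y].
\]
The Poincar\'e inequalities give $\Var\phi(X)\le\E|Y|^2\le d$ and $\Var\psi(Y)\le d$. In particular, $\iota$ is square integrable.

Put $H(x)=\beta\nabla^2\phi(x)$. Since $\nabla_x\iota=\beta(y-\E[Y\mid x])$, we have
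\begin{align}\label{eq:H}
\E[\nabla_x\iota\,\nabla_x\iota^\top\mid X=x]=\beta^2\Cov(Y\mid x)=H(x).
\end{align}
The negative log-density of $X$ given $Y=y$ has Hessian at least $I+H(x)$, which does not depend on $y$. We apply (F1) to this conditional law, average over $y$, and use \eqref{eq:H}:
\begin{align}\label{eq:within}
\E\Var(\iota\mid Y)\le\E[\nabla_x\iota^\top(I+H)^{-1}\nabla_x\iota]
=\E\tr\{H(I+H)^{-1}\}\le\min(d,\beta^2d).
\end{align}
Fact (F1) also gives $\Cov(X\mid y)\preceq I$.

Let $k(y)=\E[\iota\mid y]=\int\iota e^{\iota}\,dP$. We may differentiate under the integral, since $\phi$ is bounded below by an affine function and $P$ has Gaussian tails. The vector $\nabla_y\iota=\beta(x-\E[X\mid y])$ has conditional mean zero, so
\[
\nabla k(y)=\beta\Cov(X,\iota\mid y),\qquad|\nabla k(y)|^2\le\beta^2\Var(\iota\mid y).
\]
The Poincar\'e inequality for $Q$ and the bound $d$ in \eqref{eq:within} give $\Var k(Y)\le\beta^2d$. Adding the bound $\beta^2d$ in \eqref{eq:within} proves the first claim. The second follows from $\ip XY=\iota/\beta+\phi(X)+\psi(Y)$ and $(\sqrt2+2)^2<12$.
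\end{proof}

Next we need dual variables for the random assignment problem whose fluctuations are small. We add one spare point to the second sample and use the values obtained by deleting one point at a time. These are analogous to the marginal prices of \citet{Leo83} and the cavity fields of \citet{MP86}.

Let $X_1,\dots,X_n\sim P$ and $Y_0,\dots,Y_n\sim Q$ be independent. Call the $X_i$ rows and the $Y_j$ columns, and put $c_{ij}=\ip{X_i}{Y_j}$. Let $A_j$ be the largest total weight of a matching of the $n$ rows with the $n$ columns other than $j$. Define
\[
\bar A=\frac1{n+1}\sum_{j=0}^nA_j,\qquad\xi_j=A_j-\bar A,\qquad\Xi_i=\max_{0\le j\le n}(c_{ij}+\xi_j).
\]
Let $P_n$ and $Q_n$ be the empirical distributions of $X_1,\dots,X_n$ and $Y_1,\dots,Y_n$.

\begin{lemma}\label{lem:dual}
We have $\E M(P_n,Q_n)\ge\E\,\Xi_1$. If $Q$ has a smooth positive density and satisfies $\PI(1)$, then $\E\xi_j^2\le\E|X_1|^2$ for each $j$.
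\end{lemma}

\begin{proof}
For each $i$, choose $j(i)$ maximizing $c_{ij}+A_j$. Take an optimal matching that omits column $j(i)$, and add the edge $(i,j(i))$. Superpose these $n$ graphs. In the resulting multigraph, each row has degree $n+1$ and each column has degree $n$. Add a new row, joined to each column by one edge of weight zero. The multigraph is now bipartite and $(n+1)$-regular, so by K\"onig's theorem it splits into $n+1$ perfect matchings. Each of them joins the new row to a different column. Therefore
\[
\sum_{i=1}^n\max_j(c_{ij}+A_j)\le\sum_{j=0}^nA_j,
\]
which says that $\sum_i\Xi_i\le\bar A$. By exchangeability, $\E\,\Xi_1\le\E A_0/n\le\E M(P_n,Q_n)$.

Given all variables except $Y_0$ and $Y_1$, we have $A_0=g(Y_1)$ and $A_1=g(Y_0)$ for the same convex piecewise linear function $g$. Exchangeability and $\PI(1)$ give
\[
\E\xi_j^2\le\tfrac12\E(A_0-A_1)^2\le\E|\nabla_{Y_1}A_0|^2 .
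\]
Almost surely, $(\nabla_{Y_1}A_0,\dots,\nabla_{Y_n}A_0)$ exists and is a permutation of $(X_1,\dots,X_n)$. By exchangeability, the last expectation is $\E|X_1|^2$.
\end{proof}

We can now prove the main theorem. Let $Q_m$ be the empirical distribution of $m$ observations from $Q$, independent of $P_n$, and put $Q_\infty=Q$.

\begin{theorem}\label{th:main}
Let $P$ satisfy $\PI(a)$ and $Q$ satisfy $\PI(b)$ on $\R^d$. Let $n\ge1$ and $n\le m\le\infty$. If $P$ is $a$-strongly log-concave or $Q$ is $b$-strongly log-concave, then
\begin{align}\label{eq:main}
0\le\E\, C(P_n,Q_m)-C_{\log n}(P,Q)\le216\,ab\sqrt d .
\end{align}
If $P$ or $Q$ is only assumed to be log-concave, the same holds with $K\,ab\,d^{3/4}$ on the right.
\end{theorem}

\begin{proof}
\emph{Step 1: reductions.} The cost is convex in its second argument. Also, $Q=\E Q_m$, and $Q_m$ is the average of the empirical distributions of its subsamples of size $n$. With \eqref{eq:lower}, this gives
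\[
C_{\log n}(P,Q)\le\E\, C(P_n,Q)\le\E\, C(P_n,Q_m)\le\E\, C(P_n,Q_n).
\]
Put $R=\log n$. By \eqref{eq:CM}, the difference between the two ends is $2\delta(P,Q)$, where
\[
\delta(P,Q)=M_R(P,Q)-\E M(P_n,Q_n).
\]
The quantity $\delta$ is symmetric, invariant under a translation of either distribution, and homogeneous under a dilation of either. By coupling the samples, we see that $\E M(P_n,Q_n)$ obeys the same bound as $M_R$ in \eqref{eq:lip}. Thus
\begin{align}\label{eq:deltalip}
|\delta(P,Q)-\delta(P',Q)|\le2\,C(P,P')^{1/2}(\E_Q|Y|^2)^{1/2}.
\end{align}
By (F4) and a passage to the limit, we may assume that both distributions have smooth positive densities and mean zero, that $a=b=1$, and that the log-concavity assumption is on $P$. Since $\delta=0$ for $n=1$, let $n\ge2$. Put $s=\sqrt d$. In Steps 2 to 4, $P$ is $1$-strongly log-concave, and we prove
\begin{align}\label{eq:tail}
\Pr(\Xi_1<M_R-6ts)\le80/t^2\qquad(t\ge1),
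\end{align}
where $M_R=M_R(P,Q)$. Lemma~\ref{lem:dual} then gives
\[
\delta\le6s\int_0^\infty\min(1,80/t^2)\,dt\le108s,
\]
which is \eqref{eq:main}.

\emph{Step 2: large $t$.} By (F1), the log-Laplace transform of $P$ has Hessian at most $I$, so $\log\E e^{\ip\theta X}\le|\theta|^2/2$. By the Gibbs inequality, the mean of any distribution $P'$ then has squared norm at most $2\KL(P'\|P)$. Applying this to the law of $X$ given $Y$, we find that every plan satisfies
\begin{align}\label{eq:subg}
\E_\pi\ip XY\le s\sqrt{2I(\pi)}.
\end{align}
If $t^4>n$, it follows that $M_R\le s\sqrt{8\log t}\le2ts$. Moreover $\Xi_1\ge c_{10}+\xi_0$, and both terms have second moment at most $d$. Hence the probability in \eqref{eq:tail} is at most $\Pr(c_{10}+\xi_0<-4ts)\le1/(4t^2)$.

\emph{Step 3: choice of a plan.} Suppose that $1\le t^4\le n$. Put $\pi_0=P\otimes Q$, $m_\beta=\E_{\pi_\beta}\ip XY$ and $I_\beta=I(\pi_\beta)$. These are continuous in $\beta\ge0$. Indeed, the maximal value $\beta m_\beta-I_\beta$ is Lipschitz in $\beta$. On the weakly compact set of plans, $\E_\pi\ip XY$ is continuous and $I$ is lower semicontinuous. Uniqueness of the maximizer therefore gives the continuity of $\pi_\beta$, then of $m_\beta$, and then of $I_\beta$. Thus we can choose $\beta>0$ with
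\begin{align}\label{eq:beta}
I_\beta+t\beta s=\log n-2\log t .
\end{align}
Optimality of $\pi_\beta$ gives
\[
M_R\le m_\beta+\frac{R-I_\beta}{\beta}=m_\beta+ts+\frac{2\log t}{\beta}.
\]
Since $I_\beta\le\beta m_\beta$, \eqref{eq:subg} gives $I_\beta\le2z^2$, where $z=\beta s$. The right side of \eqref{eq:beta} is at least $2\log t$, so $2\log t\le2z^2+tz$. For $z\le1$ this yields $(2\log t)/z\le3t$, and for $z>1$ the same bound is immediate. Hence
\begin{align}\label{eq:mbeta}
m_\beta\ge M_R-4ts .
\end{align}
Define
\[
G=\{(x,y):e^{\iota(x,y)}\le n/t^2,\ \ip xy\ge m_\beta-ts\},\qquad w=e^\iota1_G .
\]
The mean of $\iota$ under $\pi_\beta$ is $I_\beta$. By \eqref{eq:beta}, Lemma~\ref{lem:var} and Chebyshev's inequality, $\pi_\beta(G^c)\le14/t^2$.

\emph{Step 4: counting.} For $1\le i,j\le n$, put
\[
\alpha_i=\frac1n\sum_{j=1}^nw(X_i,Y_j),\qquad\gamma_j=\frac1n\sum_{i=1}^nw(X_i,Y_j).
\]
Call row $i$ low if $\Xi_i<m_\beta-2ts$, and column $j$ low if $\xi_j<-ts$. If row $i$ is low and $w(X_i,Y_j)>0$, then $\xi_j\le\Xi_i-c_{ij}<-ts$. Thus the sum of $\alpha_i$ over the low rows is at most the sum of $\gamma_j$ over the low columns. By exchangeability,
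\begin{align}\label{eq:count}
\E[\alpha_1;\text{row 1 is low}]\le\E[\gamma_1;\text{column 1 is low}].
\end{align}
Given $Y_1$, the variable $\gamma_1$ is an average of $n$ independent variables in $[0,n/t^2]$ with mean at most one. Its conditional variance is therefore at most $t^{-2}$. By Lemma~\ref{lem:dual}, column 1 is low with probability at most $t^{-2}$. Since $\gamma\le2(\gamma-1)^2$ for $\gamma\ge2$, the right side of \eqref{eq:count} is at most
\[
2t^{-2}+2\E(\gamma_1-1)_+^2\le4t^{-2}.
\]
Given $X_1$, the variable $\alpha_1$ has mean $1-\pi_\beta(G^c\mid X_1)$ and variance at most $t^{-2}$. This mean is less than $3/4$ with probability at most $56/t^2$. Hence $\Pr(\alpha_1<1/2)\le(56+16)/t^2$. It follows that row 1 is low with probability at most $(72+8)/t^2$. With \eqref{eq:mbeta}, this proves \eqref{eq:tail}.

\emph{Step 5: ordinary log-concavity.} Let $P$ be log-concave and satisfy $\PI(1)$. Put $u=1/(2\sqrt d)$ and $P'(dx)\propto e^{-u|x|^2/2}P(dx)$. This distribution is $u^{-1/2}$-strongly log-concave, so $\delta(P',Q)\le108\sqrt2\,d^{3/4}$. Let $r=\E_P|X|\le\sqrt d$. We have $\E|X|^2\le r^2+1$ and $r^2-|X|^2\le2r(r-|X|)$. Since $2ur\le1$, Jensen's inequality and (F2) give
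\[
\E_P\Big(\frac{dP'}{dP}\Big)^2\le\E\, e^{u(\E|X|^2-|X|^2)}\le e^u\,\E\, e^{2ur(r-|X|)}\le3e^{1/2}<5 .
\]
By (F3), $C(P',P)\le8$. Now \eqref{eq:deltalip} gives $\delta(P,Q)\le Kd^{3/4}$.
\end{proof}

\rem The order $\sqrt d$ in \eqref{eq:main} cannot be improved uniformly in $n$. Take $P=Q=N(0,I)$ and $n=2$. The optimal cells are two half-spaces, so $M(P_2,Q)=|x_1-x_2|/\sqrt{2\pi}$, whose mean is at most $\sqrt{d/\pi}$. On the other hand, a Gaussian plan gives $M_{\log2}\ge d(1-2^{-2/d})^{1/2}\sim\sqrt{2d\log2}$.

\rem A bound on the covariance cannot replace the Poincar\'e inequality. Take $Q=N(0,I)$ and $P=\frac12\delta_0+\frac12Q$. A plan that spends information $2\log n$ on the event $X\ne0$ gives $M_{\log n}\ge\frac d2(1-n^{-4/d})^{1/2}$. The averaged optimal plan between $P_n$ and $Q$, conditioned on $X\ne0$, is dominated by $n\,Q\otimes Q$. Under it, $X\sim Q$ and the law of $Y$ is dominated by $2Q$, so $\E|Y|^2\le d+O(\sqrt d)$. Applying \eqref{eq:shannon} to the multiples of $Y$ gives $\E M(P_n,Q)\le\frac d2(1-n^{-2/d})^{1/2}+O(\sqrt d)$. The gap has order $d$ when $\log n$ has order $d$.

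\section{$W$-estimator in $d$-dimensional location-scale model}

Let $f$ be a density on $\R^d$ with mean zero and covariance $I$. The location-scale model consists of the laws of $\mu+\sigma Z$, where $Z\sim f$ and $\sigma\ge0$. We assume that the true $\sigma$ is positive. Minimizing \eqref{eq:split}, we obtain
\[
\hat\mu=\bar x,\qquad\hat\sigma=\frac1dM(P_n,f)=\frac1d\sum_i\ip{k_i}{x_i},
\]
where $k_i$ is the integral of $zf(z)$ over the cell of probability $1/n$ that is transported to $x_i$. For $d=1$ this is the formula of \citet{AM22}. For $d>1$ the cells depend on the data in a complicated way, but Theorem~\ref{th:main} evaluates the sum without finding them. Define
\[
\rho_f(R)=\frac1dM_R(f,f).
\]
This is the largest average correlation of two copies of $Z$ that share information at most $R$.

\begin{theorem}\label{th:scale}
If $f$ is log-concave, then for all $n$ and $d$,
\begin{align}\label{eq:scale}
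\E\Big|\frac{\hat\sigma}{\sigma}-\rho_f(\log n)\Big|\le\frac{K\log(2d)}{d^{1/4}} .
\end{align}
If $f$ is $a$-strongly log-concave, the right side can be replaced by $Ka^2/\sqrt d$. Moreover,
\begin{align}\label{eq:rho}
1-n^{-2/d}\le\rho_f(\log n)\le\sqrt{1-\nu(f)\,n^{-2/d}} ,
\end{align}
and $\rho_f(\log n)=\sqrt{1-n^{-2/d}}$ for the Gaussian shape.
\end{theorem}

\begin{proof}
By equivariance, take $\mu=0$ and $\sigma=1$. Suppose that $f$ satisfies $\PI(a)$, which forces $a\ge1$. By \eqref{eq:lip}, $\hat\sigma$ is an $(nd)^{-1/2}$-Lipschitz function of $(x_1,\dots,x_n)$, so its standard deviation is at most $a/\sqrt{nd}$. Its mean is given by Theorem~\ref{th:main} and \eqref{eq:CM}. Every log-concave density with covariance $I$ satisfies $\PI(a)$ with $a^2\le K\log(2d)$ \citep{Kla23}. This proves both error bounds.

Let $(Z,Z')$ have marginals $f$ and information at most $\log n$, and put $\rho=\E\ip Z{Z'}/d$. By \eqref{eq:shannon},
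\[
d(1-\rho^2)=\E|Z-\rho Z'|^2\ge d\,\nu(f)\,n^{-2/d}.
\]
This is the upper bound in \eqref{eq:rho}. For the Gaussian shape, $\nu(f)=1$ and a jointly Gaussian pair attains it.

For the lower bound, let $n\ge2$ and define $\tau$ by $\tau/(1+\tau)=n^{-2/d}$. Let $U$ be $Z$ plus independent noise of law $N(0,\tau I)$. Let $Z'$ be a conditionally independent copy of $Z$ given $U$. The information between $Z$ and $Z'$ is at most that between $Z$ and $U$, which is at most $\frac d2\log(1+1/\tau)=\log n$. Comparison with the best linear predictor gives $\E\ip Z{Z'}=\E|\E[Z\mid U]|^2\ge d/(1+\tau)$.
\end{proof}

\begin{corollary}
Let $d\to\infty$, with arbitrary log-concave shapes $f$ and sample sizes $n$. Then $\hat\sigma/\sigma\to1$ in probability if and only if $(\log n)/d\to\infty$.
\end{corollary}

\begin{proof}
The slicing theorem \citep{KL25} states that $\sup f\le K^d$ for every log-concave density with covariance $I$. Since $h(f)\ge-\log\sup f$, the entropy power $\nu(f)$ is bounded below by a positive universal constant. Now use \eqref{eq:scale} and \eqref{eq:rho}.
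\end{proof}

\rem For the Gaussian shape, the error $K/\sqrt d$ is negligible relative to $\sqrt{1-n^{-2/d}}$ whenever both $n$ and $d$ tend to infinity. In particular, $\hat\sigma/\sigma\sim\sqrt{2(\log n)/d}$ in probability when also $\log n=o(d)$.

\section{$W$-estimator and Kullback--Leibler divergence}

We turn to a general model $\mathcal S$, which need not contain $P$. By \eqref{eq:split}, we may take $P$ to have mean zero and study the centered estimator $\hat Q$, which we assume to exist.

\begin{theorem}\label{th:model}
Suppose that $P$ satisfies $\PI(a)$ and every $Q\in\mathcal S_0$ satisfies $\PI(b)$. Suppose also that $P$ is $a$-strongly log-concave, or that every $Q\in\mathcal S_0$ is $b$-strongly log-concave. Let $\mathcal S_0$ be covered by $\mathcal N$ Wasserstein balls of radius $b$ with centers in $\mathcal S_0$, and put
\[
\eta=ab\sqrt d\,\Big(1+\frac{\log\mathcal N}{\sqrt n}\Big).
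\]
Then
\begin{align}\label{eq:oracle}
\E\, C_{\log n}(P,\hat Q)\le\inf_{Q\in\mathcal S_0}C_{\log n}(P,Q)+K\eta .
\end{align}
Suppose in addition that $h(P)$ is finite, and that $P=Q_**\varphi_\tau$ for some $Q_*\in\mathcal S_0$, where $\tau=\nu(P)\,n^{-2/d}$. Then
\begin{align}\label{eq:deconv}
\E\,\KL(P\,\|\,\hat Q*\varphi_\tau)\le K\eta/\tau .
\end{align}
\end{theorem}

\begin{proof}
By \eqref{eq:CM} and \eqref{eq:split}, $C_{\log n}(P,\hat Q)$ exceeds the infimum in \eqref{eq:oracle} by at most
\[
4\sup_{Q\in\mathcal S_0}|M(P_n,Q)-M_{\log n}(P,Q)|.
\]
By \eqref{eq:lip}, with the roles of the arguments exchanged, restricting the supremum to the $\mathcal N$ centers lowers its expectation by at most $2ab\sqrt d$. For each center, Theorem~\ref{th:main} gives $|\E M(P_n,Q)-M_{\log n}(P,Q)|\le108\,ab\sqrt d$. Also, $M(P_n,Q)$ is a $b\sqrt{d/n}$-Lipschitz function of the sample. By (F2) and Jensen's inequality, the expected maximum of $|M(P_n,Q)-\E M(P_n,Q)|$ over the centers is at most $ab\sqrt{d/n}\,\log(6\mathcal N)$. This proves \eqref{eq:oracle}.

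For the second claim, let $X$ be $Y\sim Q_*$ plus independent noise of law $N(0,\tau I)$. This plan has cost $d\tau$ and information $h(P)-\frac d2\log(2\pi e\tau)=\log n$. So the infimum in \eqref{eq:oracle} is at most $d\tau$. Apply \eqref{eq:shannon} to the left side.
\end{proof}

\rem If $\log\mathcal N$ is polynomial in $d$, polynomially many observations make $\eta$ of order $ab\sqrt d$. If also $a$, $b$ and $\tau$ are of order one, the divergence per coordinate in \eqref{eq:deconv} is $O(d^{-1/2})$. Thus the $W$-estimator fits the data in the sense of information geometry after a noise of variance $\nu(P)n^{-2/d}$ has been added to it. The additional assumption holds, for example, if $P=Q_0*\varphi_{\tau_0}$ with $\tau_0>\tau$ and the model contains all $Q_0*\varphi_t$ with $0<t\le\tau_0$.

\rem Minibatch training with fresh batches of size $n$ has the objective $\E\, C(P_n,Q_n)$. By Theorem~\ref{th:main}, a minimizer of this objective over $\mathcal S_0$ satisfies both conclusions with $\eta=ab\sqrt d$, and no covering assumption is needed.

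\section{$W$-estimator in Gaussian model}

Let $P=N(\mu,\Sigma)$, where $\Sigma\ne0$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d\ge0$, and let $n\ge2$. The model consists of all Gaussian distributions, including the singular ones. The cost is continuous and coercive in the parameters, so a minimizer exists. Let $N(\bar x,\hat\Sigma)$ be any minimizer and let $\hat C$ be its cost. The MLE of $\Sigma$ is the sample covariance $S_n=n^{-1}\sum_i(x_i-\bar x)(x_i-\bar x)^\top$.

Let $(X,Y)$ follow an optimal plan between $P_n$ and $N(\bar x,\hat\Sigma)$, both centered at $\bar x$. Every linear image $AY$ is Gaussian, so $A=I$ minimizes $\E|X-AY|^2$. Hence $\E(X-Y)Y^\top=0$, and
\begin{align}\label{eq:pyth}
S_n-\hat\Sigma=\Cov(X-Y)\succeq0,\qquad\tr(S_n-\hat\Sigma)=\hat C ;
\end{align}
compare \citet{FFGT20}. So the $W$-estimator always shrinks the MLE. We now determine how the shrinkage is distributed over the spectrum.

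Define $\tau\in(0,\lambda_1)$ and $\Sigma_\tau$ by
\begin{align}\label{eq:water}
\frac12\sum_j\log_+\frac{\lambda_j}\tau=\log n,\qquad\Sigma_\tau=(\Sigma-\tau I)_+ .
\end{align}
Here $\tau$ is the reverse water-filling level of rate-distortion theory \citep{CT06}. The matrix $\Sigma_\tau$ maximizes the expected log-likelihood of the factor model $N(\mu,\Gamma+\tau I)$ over $\Gamma\succeq0$ \citep[compare][]{TB99}. Put
\[
v=\sum_{\lambda_j>\tau}\Big(1-\frac\tau{\lambda_j}\Big),\qquad
D=\sum_j\min\Big(1,\frac{\lambda_j}\tau\Big),\qquad
L=\log\Big(e+\frac{\tr\Sigma_\tau}\tau\Big).
\]
Thus $v$ is a weighted count of the eigenvalues above $\tau$, and $D$ is an effective dimension. Note that $v<2\log n$ and $v\le e^L$.

\begin{theorem}\label{th:gauss}
Suppose that $v\ge64L$. With probability at least $1-7/v-50D^2/n$,
\begin{align*}
\KL\big(N(0,\Sigma_\tau+\tau I)\,\big\|\,N(0,\hat\Sigma+\tau I)\big)\le23\sqrt{vL}
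\qquad\text{and}\qquad
\Big|\frac{\hat C}\tau-D\Big|\le23\sqrt{vL}.
\end{align*}
\end{theorem}

\begin{proof}
Take $\mu=0$. We bound the cost of every Gaussian distribution from below and the cost of one of them from above.

\emph{Lower bound.} Put $B=\Sigma_\tau+\tau I$ and $\Delta=B^{-1/2}(S_n-\Sigma)B^{-1/2}$. For $\Gamma\succeq0$, put
\[
T=B^{1/2}(\Gamma+\tau I)^{-1}B^{1/2},\qquad\mathcal K(\Gamma)=\tfrac12(\tr T-d-\log\det T).
\]
The divergence in the statement is $\mathcal K(\hat\Sigma)$. By \eqref{eq:lower} and \eqref{eq:lik}, applied to $P_n$,
\[
\frac1\tau C(P_n,N(\bar x,\Gamma))\ge\tr\{(\Gamma+\tau I)^{-1}S_n\}+\log\det(I+\Gamma/\tau)-2\log n .
\]
By \eqref{eq:water}, the last two terms sum to $-\log\det T$. We have $\Sigma=B-(\tau I-\Sigma)_+$, $(\Gamma+\tau I)^{-1}\preceq I/\tau$ and $\tr(\tau I-\Sigma)_+=\tau(d-D)$. So the first term is at least $\tr T-d+D+\tr(T\Delta)$. Hence
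\[
\frac1\tau C(P_n,N(\bar x,\Gamma))\ge D+2\mathcal K(\Gamma)+\tr\{(T-I)\Delta\}+\tr\Delta .
\]
For $\kappa>0$ and $|z|\le1/4$, minimization over $\kappa$ gives
\[
\tfrac12(\kappa-1-\log\kappa)+(\kappa-1)z\ge\tfrac12\{\log(1+2z)-2z\}\ge-2z^2 .
\]
Using this in an eigenbasis of $T$, we get $\mathcal K(\Gamma)+\tr\{(T-I)\Delta\}\ge-2\|\Delta\|_F^2$ whenever the Frobenius norm satisfies $\|\Delta\|_F\le1/4$. The matrix $B^{-1/2}\Sigma B^{-1/2}$ has trace $D$, so the second moments of the Wishart distribution give $\E\|\Delta\|_F^2\le2D^2/n$ and $\E(\tr\Delta)^2\le3D^2/n$. With probability at least $1-35D^2/n$, we thus have $\|\Delta\|_F\le1/4$ and $\tr\Delta\ge-1$, and then
\begin{align}\label{eq:glow}
\frac1\tau C(P_n,N(\bar x,\Gamma))\ge D+\mathcal K(\Gamma)-2\qquad\text{for all }\Gamma\succeq0 .
\end{align}

\emph{Upper bound.} Put $t=4\sqrt{vL}$, so that $t\le v/2$. Replacing $\tau$ by $e\tau$ lowers the left side of the first equation in \eqref{eq:water} by $\frac12\sum_j\min\{1,\log_+(\lambda_j/\tau)\}\ge v/2$. So there is $\tau'\in(\tau,e\tau]$ with
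\[
\frac12\sum_j\log_+\frac{\lambda_j}{\tau'}=\log n-t .
\]
Put $\Gamma=(\Sigma-\tau'I)_+$ and $Q=N(0,\Gamma)$. Let $\pi$ be the law of $(X,Y)$, where $X=Y+Z$, and $Y\sim Q$ and $Z\sim N(0,\Sigma-\Gamma)$ are independent. Since $z-\tau\le\tau'\log(z/\tau)$ for $\tau\le z\le\tau'$,
\begin{align}\label{eq:Z}
\E|Z|^2=\sum_j\min(\lambda_j,\tau')\le\tau D+2\tau't\le\tau\big(D+8e\sqrt{vL}\big).
\end{align}
Also, $\E|Z|^2\le e\tau D$, so $\Var|Z|^2\le2e^2\tau^2D^2$.

In an eigendirection with $\lambda_j>\tau'$, the correlation of $X$ and $Y$ is $\rho_j=(1-\tau'/\lambda_j)^{1/2}$. In the other directions $Y$ vanishes. Let $U_j$ and $V_j$ be the normalized sum and difference of the standardized coordinates of $X$ and $Y$. Under $\pi$ they are independent standard normal variables, and
\[
\iota:=\log\frac{d\pi}{d(P\otimes Q)}=\log n-t+\frac12\sum_{\lambda_j>\tau'}\rho_j(U_j^2-V_j^2).
\]
Put $u=t/(2v)\le1/4$. Since $\sum_j\rho_j^2\le v$,
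\[
\E_\pi e^{u(\iota-\log n)}=e^{-ut}\prod_j(1-u^2\rho_j^2)^{-1/2}\le e^{-ut+u^2v}=e^{-4L}.
\]
Let $\tilde Q=n^{-1}\sum_i\pi_{x_i}$, where $\pi_x$ is the law of $Y$ given $X=x$. We use the soft covering argument of \citet{Hay06}. By symmetry, $\E\,\KL(\tilde Q\|Q)$ is the expectation of $\log\{n^{-1}\sum_ie^{\iota(x_i,Y)}\}$ when $(x_1,Y)\sim\pi$ and the other $x_i$ are independent of this pair. Jensen's inequality over $x_2,\dots,x_n$, followed by $\log(1+z)\le z^u/u$, gives
\begin{align}\label{eq:soft}
\E\,\KL(\tilde Q\|Q)\le\E_\pi\log(1+e^{\iota}/n)\le e^{-4L}/u\le e^{-3L}.
\end{align}

Given the sample, draw $J$ uniformly from $\{1,\dots,n\}$ and $\tilde Y$ from $\pi_{x_J}$. Write $\tilde Y=\Gamma^{1/2}\tilde\zeta$ with $\tilde\zeta$ in the range of $\Gamma$. The Gaussian transportation inequality of \citet{Tal96} lets us couple $\tilde\zeta$, given the sample, with a standard normal vector $\zeta$ on that range, at mean squared distance at most $2\KL(\tilde Q\|Q)$. Then $(x_J,\Gamma^{1/2}\zeta)$ is a plan between $P_n$ and $Q$. Expanding its cost gives
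\[
\hat C\le C(P_n,Q)\le\frac1n\sum_i\E[|Z|^2\mid X=x_i]+\mathcal R,
\]
where $\mathcal R$ is the conditional expectation, given the sample, of
\[
2|\Gamma^{1/2}(x_J-\tilde Y)|\,|\tilde\zeta-\zeta|+(\tr\Gamma)\,|\tilde\zeta-\zeta|^2 .
\]
Unconditionally, $(x_J,\tilde Y)$ has law $\pi$, so $\E|\Gamma^{1/2}(x_J-\tilde Y)|^2=\tau'\tr\Gamma$. By \eqref{eq:soft} and $\tr\Gamma\le\tau e^L$,
\[
\E\mathcal R\le2\sqrt{2e}\,\tau e^{-L}+2\tau e^{-2L}\le7\tau/v .
\]
Thus $\mathcal R\le\tau$ with probability at least $1-7/v$. The average over $i$ exceeds $\E|Z|^2$ by more than $\tau$ with probability at most $15D^2/n$. Outside these exceptional events, \eqref{eq:Z} gives
\[
\hat C/\tau\le D+8e\sqrt{vL}+2 .
\]
Combine this with \eqref{eq:glow} at $\hat\Sigma$. Both claims follow, since $\sqrt{vL}\ge8$ and $8e+\frac12<23$.
\end{proof}

Let $\hat\lambda_1\ge\dots\ge\hat\lambda_d$ be the eigenvalues of $\hat\Sigma$.

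\begin{corollary}\label{cor:gauss}
Let $n$ and $d$ tend to infinity.
\begin{enumerate}
\item[(a)] If $\Sigma=I$, $d^2=o(n)$ and $\log n=o(d)$, then $\tr\hat\Sigma/(2\log n)\to1$ in probability.
\item[(b)] If all $\lambda_j$ and $(\log n)/d$ stay in a fixed compact subset of $(0,\infty)$, then
\[
\|\hat\Sigma-(\Sigma-\tau I)_+\|_F^2=O_p(\sqrt{d\log d}),
\]
whereas $\|\Sigma-(\Sigma-\tau I)_+\|_F^2$ has order $d$.
\item[(c)] If $\lambda_j=j^{-\alpha}$ for a fixed $\alpha>1$, and $d/\log n\to\infty$, then for every fixed $A>0$,
\[
\max_{j\le A\log n}\bigg|\frac{\hat\lambda_j}{\lambda_j}-\Big\{1-\Big(\frac{\alpha j}{2\log n}\Big)^{\alpha}\Big\}_+\bigg|\to0
\quad\text{in probability}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
In each case we check that $v/L\to\infty$ and $D^2/n\to0$, so that Theorem~\ref{th:gauss} applies with probability tending to one.

(a) Here $\tau=n^{-2/d}\to1$, $D=d$, $v=d(1-\tau)\sim2\log n$ and $L=O(\log\log n)$. Since $\tr S_n=d+o_p(1)$, \eqref{eq:pyth} gives $\tr\hat\Sigma=v+O_p(\sqrt{vL})$.

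(b) We have $\lambda_dn^{-2/d}\le\tau\le\lambda_1$ and $2(\tau/\lambda_1)\log n\le v\le D\le d$. So $\tau$ has order one, $v$ has order $d$, and $L=O(\log d)$. This also gives the order of $\|\Sigma-\Sigma_\tau\|_F^2=\sum_j\min(\lambda_j,\tau)^2$. Let $T$ be the matrix in the preceding proof for $\Gamma=\hat\Sigma$. Its eigenvalues lie in $(0,\lambda_1/\tau]$, so $\|T-I\|_F^2=O(\mathcal K(\hat\Sigma))$. Finally,
\[
\hat\Sigma-\Sigma_\tau=(\hat\Sigma+\tau I)B^{-1/2}(I-T)B^{1/2},
\]
and the operator norm of $\hat\Sigma\preceq S_n$ is $O_p(1)$.

(c) Put $k=\tau^{-1/\alpha}$. Stirling's formula in \eqref{eq:water} gives $k\sim2(\log n)/\alpha$. Both $v$ and $D$ have order $k$, and $L=O(\log k)$. With probability tending to one, $\mathcal K(\hat\Sigma)=O(\sqrt{k\log k})$ and $\hat C=O(\tau k)$.

Fix $\varepsilon,\theta\in(0,1)$. All but $q=o(k)$ eigenvalues of $T$ lie in $[(1+\varepsilon)^{-1},1+\varepsilon]$. So the quadratic forms $\hat\Sigma+\tau I$ and $B$ agree within a factor $1+\varepsilon$ on a subspace of codimension $q$. The min-max principle gives
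\[
(1+\varepsilon)^{-1}\max(\lambda_{j+q},\tau)\le\hat\lambda_j+\tau\le(1+\varepsilon)\max(\lambda_{j-q},\tau)
\]
for $\theta k\le j\le A\log n$. In this range, $\hat\lambda_j/\lambda_j=\{1-(j/k)^\alpha\}_++O(\varepsilon)+o(1)$ uniformly, where the constant in $O(\varepsilon)$ depends only on $A$ and $\alpha$.

Now let $j<\theta k$. Since $\tr\Sigma$ is bounded, $\|S_n-\Sigma\|_F=O_p(n^{-1/2})=o_p(\tau)$. By \eqref{eq:pyth} and Weyl's inequality, with $l=\lfloor\varepsilon j\rfloor$,
\[
\lambda_{j+l}-\frac{\hat C}{l+1}-o_p(\tau)\le\hat\lambda_j\le\lambda_j+o_p(\tau).
\]
Hence $\hat\lambda_j/\lambda_j$ lies between $(1+\varepsilon)^{-\alpha}-O(\theta^{\alpha-1}/\varepsilon)-o_p(1)$ and $1+o_p(1)$, uniformly in these $j$. Let $n\to\infty$, then $\theta\to0$, and then $\varepsilon\to0$.
\end{proof}

\section{Discussion}

In the one-dimensional Gaussian model, the $W$-estimator and the MLE have the same limiting distribution. In high dimensions they have different targets. A partition into $n$ cells carries information at most $\log n$, and under the conditions of Theorem~\ref{th:main} this single restriction accounts for the expected empirical cost up to the stated error. The $W$-estimator treats the variation that it cannot describe with this information as noise, and removes it. In all three cases of Corollary~\ref{cor:gauss}, the MLE is consistent in the Frobenius norm. The same is then true of the $W$-score estimator of \citet{LZ23}, which coincides with the MLE in the Gaussian model \citep{AM24}. Solving the Wasserstein score equation and minimizing the Wasserstein cost are therefore very different procedures when $d$ is large.

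The results have several limits. The numerical constants are large and have not been optimized. The additive error in Theorem~\ref{th:main} does not resolve the small bias that remains when $d$ is fixed and $n\to\infty$. We do not know whether $d^{3/4}$ can be replaced by $\sqrt d$ under ordinary log-concavity. Finally, the divergence bound in Theorem~\ref{th:gauss} controls all but $O(\sqrt{vL})$ directions, so it does not determine the shrinkage of one isolated eigenvalue of order $\tau$. This would require a finer expansion of the empirical cost.

\begin{thebibliography}{99}
\small
\bibitem[Amari et~al.(2018)]{AKO18} Amari, S., Karakida, R. and Oizumi, M. (2018). Information geometry connecting Wasserstein distance and Kullback--Leibler divergence via the entropy-relaxed transportation problem. \emph{Information Geometry}, 1, 13--37.

\bibitem[Amari and Matsuda(2022)]{AM22} Amari, S. and Matsuda, T. (2022). Wasserstein statistics in one-dimensional location scale models. \emph{Ann. Inst. Statist. Math.}, 74, 33--47. arXiv:2007.11401.

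\bibitem[Amari and Matsuda(2024)]{AM24} Amari, S. and Matsuda, T. (2024). Information geometry of Wasserstein statistics on shapes and affine deformations. \emph{Information Geometry}, 7. arXiv:2307.12508.

\bibitem[Bai et~al.(2023)]{BWO23} Bai, Y., Wu, X. and \"Ozg\"ur, A. (2023). Information constrained optimal transport: from Talagrand, to Marton, to Cover. \emph{IEEE Trans. Inform. Theory}, 69.

\bibitem[Bassetti et~al.(2006)]{BBR06} Bassetti, F., Bodini, A. and Regazzini, E. (2006). On minimum Kantorovich distance estimators. \emph{Statist. Probab. Lett.}, 76, 1298--1302.

\bibitem[Bellemare et~al.(2017)]{Bel17} Bellemare, M. G., Danihelka, I., Dabney, W., Mohamed, S., Lakshminarayanan, B., Hoyer, S. and Munos, R. (2017). The Cramer distance as a solution to biased Wasserstein gradients. arXiv:1705.10743.

\bibitem[Bernton et~al.(2019)]{BJGR19} Bernton, E., Jacob, P. E., Gerber, M. and Robert, C. P. (2019). On parameter estimation with the Wasserstein distance. \emph{Information and Inference}, 8, 657--676.

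\bibitem[Bobkov and Ledoux(1997)]{BoL97} Bobkov, S. and Ledoux, M. (1997). Poincar\'e's inequalities and Talagrand's concentration phenomenon for the exponential distribution. \emph{Probab. Theory Related Fields}, 107, 383--400.

\bibitem[Brascamp and Lieb(1976)]{BL76} Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.}, 22, 366--389.

\bibitem[Chewi and Pooladian(2023)]{CP23} Chewi, S. and Pooladian, A.-A. (2023). An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. \emph{C. R. Math.}, 361, 1471--1482.

\bibitem[Cover and Thomas(2006)]{CT06} Cover, T. M. and Thomas, J. A. (2006). \emph{Elements of Information Theory}, 2nd ed. Wiley.

\bibitem[Cuturi(2013)]{Cut13} Cuturi, M. (2013). Sinkhorn distances: lightspeed computation of optimal transport. \emph{Advances in Neural Information Processing Systems}, 26.

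\bibitem[Feizi et~al.(2020)]{FFGT20} Feizi, S., Farnia, F., Ginart, T. and Tse, D. (2020). Understanding GANs in the LQG setting: formulation, generalization and stability. \emph{IEEE J. Sel. Areas Inform. Theory}, 1, 304--311.

\bibitem[Fournier and Guillin(2015)]{FG15} Fournier, N. and Guillin, A. (2015). On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probab. Theory Related Fields}, 162, 707--738.

\bibitem[Garc\'ia Trillos et~al.(2025)]{GJS25} Garc\'ia Trillos, N., Jaffe, A. Q. and Sen, B. (2025). Wasserstein-Cram\'er-Rao theory of unbiased estimation. arXiv:2511.07414.

\bibitem[Hayashi(2006)]{Hay06} Hayashi, M. (2006). General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. \emph{IEEE Trans. Inform. Theory}, 52, 1562--1575.

\bibitem[Huesmann and Wachtel(2026)]{HW26} Huesmann, M. and Wachtel, A. (2026). Asymptotic transportation cost of the optimal matching subject to different boundary conditions. arXiv:2611.17066.

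\bibitem[Klartag(2023)]{Kla23} Klartag, B. (2023). Logarithmic bounds for isoperimetry and slices of convex sets. \emph{Ars Inveniendi Analytica}, Paper No. 4.

\bibitem[Klartag and Lehec(2025)]{KL25} Klartag, B. and Lehec, J. (2025). Affirmative resolution of Bourgain's slicing problem using Guan's bound. \emph{Geom. Funct. Anal.}, 35.

\bibitem[Leonard(1983)]{Leo83} Leonard, H. B. (1983). Elicitation of honest preferences for the assignment of individuals to positions. \emph{J. Political Economy}, 91, 461--479.

\bibitem[Li and Zhao(2023)]{LZ23} Li, W. and Zhao, J. (2023). Wasserstein information matrix. \emph{Information Geometry}, 6, 203--255.

\bibitem[Liu(2020)]{Liu20} Liu, Y. (2020). The Poincar\'e inequality and quadratic transportation-variance inequalities. \emph{Electron. J. Probab.}, 25.

\bibitem[Manole and Niles-Weed(2024)]{MNW24} Manole, T. and Niles-Weed, J. (2024). Sharp convergence rates for empirical optimal transport with smooth costs. \emph{Ann. Appl. Probab.}, 34. arXiv:2106.13181.

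\bibitem[M\'ezard and Parisi(1986)]{MP86} M\'ezard, M. and Parisi, G. (1986). Mean-field equations for the matching and the travelling salesman problems. \emph{Europhys. Lett.}, 2, 913--918.

\bibitem[Nutz(2022)]{Nutz22} Nutz, M. (2022). \emph{Introduction to Entropic Optimal Transport}. Lecture notes, Columbia University.

\bibitem[Nutz and Wiesel(2022)]{NW22} Nutz, M. and Wiesel, J. (2022). Entropic optimal transport: convergence of potentials. \emph{Probab. Theory Related Fields}, 184, 401--424.

\bibitem[Reshetova et~al.(2024)]{RBWO24} Reshetova, D., Bai, Y., Wu, X. and \"Ozg\"ur, A. (2024). Understanding entropic regularization in GANs. \emph{J. Mach. Learn. Res.}, 25.

\bibitem[Rigollet and Weed(2018)]{RW18} Rigollet, P. and Weed, J. (2018). Entropic optimal transport is maximum-likelihood deconvolution. \emph{C. R. Math.}, 356, 1228--1235.

\bibitem[Saldi et~al.(2015)]{SLY15} Saldi, N., Linder, T. and Y\"uksel, S. (2015). Output constrained lossy source coding with limited common randomness. \emph{IEEE Trans. Inform. Theory}, 61, 4984--4998.

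\bibitem[Saumard and Wellner(2014)]{SW14} Saumard, A. and Wellner, J. A. (2014). Log-concavity and strong log-concavity: a review. \emph{Statistics Surveys}, 8, 45--114.

\bibitem[Talagrand(1992)]{Tal92} Talagrand, M. (1992). Matching random samples in many dimensions. \emph{Ann. Appl. Probab.}, 2, 846--856.

\bibitem[Talagrand(1996)]{Tal96} Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 6, 587--600.

\bibitem[Tipping and Bishop(1999)]{TB99} Tipping, M. E. and Bishop, C. M. (1999). Probabilistic principal component analysis. \emph{J. R. Statist. Soc. B}, 61, 611--622.
\end{thebibliography}

\end{document}
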